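\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\sub}{sub}

\begin{document}

\title{\LARGE\bf Stable Export Consortia with Shared Complementary Firms: A Golden-Ratio Bound for Minimum Quantity Commitments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Small exporters can meet a minimum quantity commitment (MQC) by forming a consortium in which profitable (``essential'') firms are topped up by unprofitable (``complementary'') ones. With a single license, the resulting cooperative game is known to have a nonempty core. We study any number of licenses, each with its own MQC, under-supply penalty and pool of eligible firms. Consortia then compete for complementary firms, and the core can be empty.

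We prove that a bounded reduction of the MQCs always restores the core, provided each essential firm belongs to one pool. Suppose that a firm has the same margin in all its pools. Then every MQC can be kept at no less than the fraction $(3-\sqrt5)/2\approx0.382$ of its original level, minus twice the largest capacity in its pool, and no larger fraction can be guaranteed. In this case the new MQCs, an optimal export plan and a core allocation are found in polynomial time. The existence result holds with the fraction $1/4$ when prices depend on the license, and with $1/48$ when fixed costs do as well. If essential firms may belong to two pools, no positive fraction suffices. For margins that do not depend on the pool, a small fraction $\theta$ then limits the required subsidy to $O(\theta)$ times total profit.
\end{abstract}

\section{Introduction}

Agricultural tariff rate quotas are often administered through licenses, and a license may require its holder to commit to a minimum volume \citep{skully}. Such a minimum quantity commitment (MQC) can exclude small and medium-sized enterprises (SMEs) unless they export together. \citet{ghm} model this as a cooperative game. Essential firms earn a margin on exports, while complementary firms export at a loss in order to fill the commitment. They prove that the game always has a nonempty core. Their basic rule gives the complementary firms nothing, and they go on to ask how these firms can be rewarded.

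In that model all produce can be shipped under one license. When licenses are specific to a destination, a grade or a port, each firm qualifies for only some of them, and several consortia compete for the same complementary firms. Competition gives these firms bargaining power, but it can also destroy stability. Two licenses and five firms are enough for an empty core. With more licenses, the subsidy needed for stability can exceed any multiple of total profit.

The authority controls the MQCs and can use them to restore stability. Abolishing them would do so trivially. We ask how much of each MQC can be kept, when the new levels apply equally to the consortia that form and to any group that considers leaving. It is not clear that any fixed fraction can be kept. Lowering one MQC releases capacity, which attracts another consortium, which draws firms away from a third.

Our answer depends neither on the number of licenses nor on how their pools of eligible firms overlap. Assume that each essential firm belongs to one pool. Then there are new MQCs, each between a fraction $\theta$ of the old one and the old one itself, under which the core is nonempty. The lower limit holds up to twice the largest capacity in the pool, and $\theta$ is as follows.
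\begin{itemize}
\item With a common export price and firm-specific fixed costs, as in \citet{ghm},
\[
\theta^*=\frac{3-\sqrt5}{2}\approx0.382,
\]
the inverse square of the golden ratio (Theorem~\ref{th:main}). This value is best possible (Theorem~\ref{th:tight}).
\item With license-dependent prices we obtain $\theta=1/4$. With arbitrary prices and fixed costs we obtain $\theta=1/48$ (Theorem~\ref{th:general}).
\end{itemize}
The allocations come from market-clearing prices for capacity. Every complementary exporter makes a positive profit, except possibly those with the highest unit loss in their consortium. We also show that neither the assumption on essential firms nor a correction for firm size can be dropped.

Section 2 reviews related work, and Section 3 fixes notation. Sections 4 and 5 present the model and its game. Section 6 shows how prices yield stable allocations. Sections 7 and 8 contain the main theorems, and Section 9 examines their assumptions. Section 10 gives a numerical example, and Section 11 concludes. All proofs are in the Appendix.

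\section{Literature Review}

The closest work is \citet{ghm}, whose game is the case of one license. Their existence theorem needs no change in the MQC, although finding an optimal consortium is NP-hard. For linear production games, \citet{owen} obtains core allocations from resource prices. This construction fails under indivisibilities, and the core may then be empty, as in covering games \citep{deng}, facility location games \citep{goemans} and the integer programming games of \citet{lee}. Several simultaneous minimum quantities appear in optimization models \citep{lim,krumke}, and in matching without transfers, where they can rule out stable outcomes \citep{biro}.

An empty core can be repaired by a subsidy \citep{bachrach}, by penalties combined with subsidies \citep{liu18}, or by adjusting costs \citep{liu24}. Markets with indivisibilities can be repaired by relaxing the equilibrium conditions \citep{muller} or by perturbing supplies, capacities or budgets \citep{starr,budish,kawase,nv18,nv24,csaji}. We borrow from this literature the idea of solving a nearby instance exactly. Its error bounds generally grow with the number of goods, the size of the complementarities or the spread of the data, and all of these are unbounded here. We perturb the minimum quantities instead. To our knowledge, no constant-factor guarantee of a nonempty core was previously known for this instrument.

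Several of our tools are standard. Fixing prices on tight sets while a common price moves is familiar from \citet{fujishige} and \citet{dpsv}. Rounding on a forest follows \citet{lst}, and our comparison of dual prices uses the lattice method of \citet{topkis}. The example for Proposition~\ref{pr:size} is patterned on the integrality gap example of \citet{bansal}, and the one for Proposition~\ref{pr:shared} on the usual gap example for vertex cover.

\section{Preliminaries on Cooperative Game Theory}

A game with transferable utility consists of a finite player set $N$ and a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. For any vector $x$ and index set $S$ we write $x(S)=\sum_{i\in S}x_i$. We also write $t^+=\max\{t,0\}$.

A payoff vector $x$ is \emph{stable} if $x(S)\ge v(S)$ for all $S\subseteq N$. The \emph{core} consists of the stable vectors with $x(N)=v(N)$. The least subsidy that permits stability is
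\[
\sub(v)=\min\{x(N):x\text{ is stable}\}-v(N).
\]
Thus the core is nonempty exactly when $\sub(v)=0$.

\section{Model}

Let $N$ be a finite set of firms, where firm $i$ has capacity $Q_i>0$. Let $K$ be a finite set of licenses. License $k$ has a nonempty \emph{pool} $N_k\subseteq N$ of eligible firms, an MQC $m_k>0$, a unit under-supply penalty $r_k\ge0$ and an export price $p_k\ge0$. We identify a license with its pool. Pools may overlap in any way, and every firm belongs to at least one. Let $q_k=\max_{i\in N_k}Q_i$.

A firm either stays in the domestic market and earns zero, or exports its full capacity under one license. Exporting under license $k$ has a fixed cost $c_{ik}\ge0$ and yields the margin $\Delta_{ik}=p_kQ_i-c_{ik}$. A \emph{consortium} in pool $k$ is a nonempty set $R\subseteq N_k$. It earns
\[
\Pi_k(R)=\sum_{i\in R}\Delta_{ik}-r_k\bigl(m_k-Q(R)\bigr)^+ .
\]
An unused license earns $\Pi_k(\emptyset)=0$. We call these data an \emph{export situation}.

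\begin{definition}
A firm is \emph{essential} if its margin is positive in some pool, and \emph{complementary} otherwise. An essential firm is \emph{shared} if it belongs to more than one pool, and $N^{sh}$ denotes the set of shared essential firms. A situation has \emph{common margins} if $p_k=p$ and $c_{ik}=c_i$ for all $k$ and $i\in N_k$.
\end{definition}

We use ``complementary'' slightly more broadly than \citet{ghm}, since we include firms with zero margin and firms too costly ever to be used.

\section{Export Games with Several Pools}

A \emph{plan} for a coalition $S$ is a family of pairwise disjoint, possibly empty sets $R_k\subseteq S\cap N_k$. The export game is
\[
v_m(S)=\max\Bigl\{\sum_{k\in K}\Pi_k(R_k):(R_k)_{k\in K}\text{ is a plan for }S\Bigr\}.
\]
For one pool, this is the cooperative export game of \citet{ghm}. Their existence theorem does not extend to two pools.

\begin{example}
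Take five firms of capacity $10$, with $p=5$ and $c=(10,20,55,55,55)$. The pools are $\{1,3,4,5\}$ and $\{2,3,4,5\}$, both with MQC $30$ and penalty $4$. Firm 1 earns $30=v_m(N)$ together with any two complementary firms. A core allocation would therefore give zero to firms 2 to 5. But $v_m(\{2,3,4\})=20$, so the core is empty.
\end{example}

\begin{example}
Take $n\ge 3$ pools, each with its own essential firm of margin $1$. For each pair of pools, add a firm of margin $0$ that belongs to those two pools. All capacities and penalties are $1$, and all MQCs are $n$. A profitable consortium must use its whole pool, so $v_m(N)=1$. Summing $x(N_k)\ge1$ over the pools gives $x(N)\ge n/2$ for every stable $x$. Hence $\sub(v_m)/v_m(N)$ is unbounded.
\end{example}

We let the authority respond by lowering MQCs within fixed limits.

\begin{definition}
Let $0<\theta\le1$. A vector $m'$ is a \emph{$\theta$-relaxation} of $m$ if
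\[
(\theta m_k-2q_k)^+\le m'_k\le m_k\qquad\text{for all }k\in K.
\]
\end{definition}

The term $2q_k$ accounts for the indivisibility of firms. It is negligible when firms are small relative to the MQC. The game $v_{m'}$ applies the new MQCs to every coalition, and $v_{m'}\ge v_m$. A core allocation of $v_{m'}$ therefore also gives each coalition at least its original worth.

\section{Prices for Complementary Capacity}

In this section we assume that the situation has common margins or that $N^{sh}=\emptyset$. In either case an essential firm has the same margin $a_i>0$ in all its pools. Put $a_i=0$ for complementary firms, and define the unit loss
\[
b_{ik}=(a_i-\Delta_{ik})/Q_i\ge0 .
\]
For now we treat each firm's capacity as a divisible \emph{lot}. Under-supply in pool $k$ is represented by an extra lot $\sigma_k$, with size $Q_{\sigma_k}=2m_k$ and unit loss $b_{\sigma_kk}=r_k$. The lots available to pool $k$ are $L_k=N_k\cup\{\sigma_k\}$.

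Each lot carries a \emph{premium} $\pi_i\ge0$ per unit. Its unit cost to pool $k$ is $b_{ik}+\pi_i$, and we set
\[
\lambda_k=\lambda_k(\pi)=\min_{i\in L_k}(b_{ik}+\pi_i).
\]
Let $O$ be an ordered list of \emph{open} pools, the others being \emph{closed}. For an open pool $k$, let $E_k$ be the set of its essential firms that lie in no earlier open pool. For a closed pool $k$, let $E_k$ be the set of its essential firms that lie in no open pool. The \emph{budget} of pool $k$ is $A_k=a(E_k)$. When $N^{sh}=\emptyset$, this is just the total margin of the pool's essential firms.

\begin{definition}
Let $0<\theta,\eta\le1$. A \emph{$(\theta,\eta)$-price system} consists of a list $O$, premiums $\pi$, and purchases $w_{ik}\ge0$ for $k\in O$ and $i\in L_k$. The sales $W_i=\sum_kw_{ik}$ and the volumes $y_k=\sum_iw_{ik}$ must satisfy the following conditions.
\begin{description}
\item[(P1)] $W_i\le Q_i$, with equality if $\pi_i>0$.
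\item[(P2)] If $w_{ik}>0$, then $b_{ik}+\pi_i=\lambda_k$.
\item[(P3)] Each open pool has $y_k\ge\theta m_k-q_k$. If $y_k>0$, then also $y_k+q_k\le m_k$ and $\lambda_k(y_k+q_k)\le\eta A_k$.
\item[(P4)] For each closed pool $k$, every vector $f$ with $0\le f_i\le Q_i$ and $f(L_k)=m_k$ has cost $\sum_{i\in L_k}(b_{ik}+\pi_i)f_i\ge A_k$.
\end{description}
\end{definition}

In words, the market clears, open pools buy their cheapest lots within budget, and closed pools cannot profit at their original MQCs.

\begin{lemma}\label{le:prices}
A $(\theta,\eta)$-price system yields a $\theta$-relaxation $m'$, a plan, and a stable vector $x$ of $v_{m'}$ such that
\begin{equation}\label{eq:sub}
\sub(v_{m'})\le\eta\,a(N^{sh})\qquad\text{and}\qquad(1-\eta)\sub(v_{m'})\le\eta\,v_{m'}(N).
\end{equation}
Closed pools keep their MQCs. If $N^{sh}=\emptyset$, then the plan is optimal and $x$ is the core allocation
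\begin{equation}\label{eq:rule}
x_i=\begin{cases}
\pi_iQ_i+\dfrac{a_i}{A_k}\,(A_k-\lambda_km'_k)&\text{if $i$ is essential and its pool $k$ is open},\\[6pt]
\pi_iQ_i&\text{otherwise}.
\end{cases}
\end{equation}
\end{lemma}

Rule \eqref{eq:rule} first pays every firm the premium on its capacity. It then divides what remains in each pool in proportion to the essential margins, as \citet{ghm} do with the whole profit. A complementary firm exporting in pool $k$ receives $(\lambda_k-b_{ik})Q_i$. This is positive unless its unit loss equals the price $\lambda_k$.

\section{Stability under Common Margins}

Assume common margins. Fix $0<\theta\le\theta^*$ and put
\[
\eta=\frac{\theta(1-\theta)}{1-2\theta}.
\]
Then $\eta\le1$, with equality at $\theta=\theta^*$.

\subsection{A descending price procedure}

Each lot has a \emph{floor} $\kappa_i=b_{ik}$, which does not depend on $k$. Each pool has a \emph{base demand} $u_k=(\theta m_k-q_k)^+$.

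The procedure calls pools one at a time and admits or rejects them. A pool that has not been called \emph{bids} $t_k=\eta A/(\theta m_k)$, where $A$ is the total margin of its essential firms that lie in no pool admitted so far. It makes no bid if $A=0$. The bid is frozen when the pool is called. At a price $z\in[0,t_k]$, a called pool has the \emph{ceiling}
\[
U_k(z)=\frac{u_k}{\ell_k(z)},\qquad\text{where }\ell_k(z)=\max\{\theta,\ z/t_k\}.
\]

Write $L(F)=\bigcup_{k\in F}L_k$. The procedure keeps a set $B$ of active pools, initially empty, and a set $J$ of unpriced lots, initially all lots. The price $z$ starts at the largest bid or floor. At each stop the following steps are taken.
\begin{description}
\item[1. Admission.] While some uncalled pool $k$ bids $z$, call it. If the base demands of $B\cup\{k\}$ can be supplied from $J$, admit $k$ and add it to $B$. Otherwise reject it.
\item[2. Settlement.] Let $J^-=\{i\in J:\kappa_i<z\}$. Choose a largest set $F\subseteq B$ among those maximizing the excess
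\[
\sum_{k\in F}U_k(z)-Q\bigl(J^-\cap L(F)\bigr).
\]
The pools of $F$ leave $B$ with exit price $\zeta_k=z$. The lots in $J^-\cap L(F)$ and in $J\setminus J^-$ leave $J$ with price $z_i=z$.
\item[3. Descent.] Stop if $z=0$. Otherwise lower $z$ until it reaches the bid of an uncalled pool, a floor, zero, or a price below which the ceilings of $B$ cannot be supplied from $J$.
\end{description}

Admission is tested with base demands, whereas prices are set with ceilings. Consequently, a lot that ends with a low price had room for a newcomer. Part (iii) below makes this precise.

\begin{lemma}\label{le:clock}
The procedure terminates, and the admitted pools can be given purchases such that the following statements hold.
\begin{description}
\item[(i)] Every lot has $z_i\ge\kappa_i$ and $W_i\le Q_i$. If $z_i>\kappa_i$, then $W_i=Q_i$.
\item[(ii)] An admitted pool $k$ has $\zeta_k\le t_k$, and $z_i\ge\zeta_k$ for all $i\in L_k$. It buys only lots of price $\zeta_k$, and $u_k\le y_k\le U_k(\zeta_k)$.
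\item[(iii)] A rejected pool $l$ satisfies
\[
\sum_{i\in L_l:\ z_i<t_l}Q_i\bigl(1-\ell_l(z_i)\bigr)<u_l .
\]
\end{description}
\end{lemma}

\subsection{The golden-ratio threshold}

\begin{theorem}\label{th:main}
Consider an export situation with common margins, and let $0<\theta\le\theta^*$. The procedure yields a $(\theta,\eta)$-price system, and hence a $\theta$-relaxation satisfying \eqref{eq:sub}.

In particular, if no essential firm is shared, there is a $\theta^*$-relaxation $m'$ such that $v_{m'}$ has a nonempty core. For rational data, this relaxation, an optimal plan and a core allocation can be computed in polynomial time.
\end{theorem}

The running time does not conflict with the NP-hardness result of \citet{ghm}, because the MQCs are chosen together with the plan. Our next result shows that no method can improve the constant.

\begin{theorem}\label{th:tight}
For every $\theta\in(\theta^*,1]$ there is an export situation with common margins, unit capacities and no shared essential firm in which every $\theta$-relaxation has an empty core.
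\end{theorem}

The two bounds meet for the following reason. A consortium that ships only a fraction $\theta$ of its MQC can pay $1/\theta$ times as much per unit. It deters an equally profitable rival if it bids up a fraction $\theta$ of the capacity that the rival needs. An undeterred rival has the remaining fraction $1-\theta$ to draw on. Stronger consortia may occupy that capacity, and they can release only a fraction $1-\theta$ of it. The rival thus obtains $(1-\theta)^2$ of its MQC and needs $\theta$. These quantities are equal at $\theta^*$.

\section{Stability under Pool-Dependent Margins}

When licenses concern different destinations, prices differ between pools. Transport and certification costs may also depend on both the firm and the license. A bounded relaxation still suffices.

\begin{theorem}\label{th:general}
Consider an export situation in which no essential firm is shared.
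\begin{description}
\item[(A)] If $c_{ik}=c_i$ for all $k$ and $i\in N_k$, with arbitrary prices $p_k$, then some $\frac14$-relaxation has a nonempty core.
\item[(B)] For arbitrary prices and fixed costs, some $\frac1{48}$-relaxation has a nonempty core.
\end{description}
In both cases the core contains an allocation of the form \eqref{eq:rule}.
\end{theorem}

Part (A) uses the same procedure with different bids and ceilings. In part (B), pools rank the lots differently, so a single descending price is no longer available. We group the pools by their budget per unit of MQC and treat the groups in decreasing order. Each group raises the premiums by at most a constant times its own budget per unit. The price increases faced by a pool that is already open therefore have a bounded sum.

\section{The Role of the Assumptions}

The first result of this section shows that exact stability cannot be guaranteed when essential firms are shared.

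\begin{proposition}\label{pr:shared}
For every $\theta\in(0,1]$ there is an export situation with common margins, in which every firm is essential and belongs to two pools, such that every $\theta$-relaxation satisfies
\[
\sub(v_{m'})\ge\frac{\theta^2}{15}\,a(N^{sh})>0 .
\]
\end{proposition}

By Theorem~\ref{th:main}, under common margins a subsidy of $(\theta+O(\theta^2))\,a(N^{sh})$ is always enough as $\theta\to0$. The second result shows that the definition of a relaxation needs some correction for firm size.

\begin{proposition}\label{pr:size}
For every $\theta\in(0,1]$ there is an export situation with common margins, no shared essential firm and $q_k<m_k$ for all $k$, such that $v_{m'}$ has an empty core whenever $\theta m_k\le m'_k\le m_k$ for all $k$.
\end{proposition}

\section{Numerical Example}

\begin{example}\label{ex:num}
There are four pools, each with MQC $60$ and penalty $20$. All capacities are $1$, and $p=100$. Each pool has five essential firms of its own. Their margins are $60$ in pool 1, $48$ in pool 2, $36$ in pool 3 and $24$ in pool 4. Sixty complementary firms of margin $-1$ belong to all four pools.

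At most one consortium can be profitable, and $v_m(N)=300-55=245$. Each complementary firm is dispensable and would receive zero in the core, as would the essential firms of pool 2. Pool 2 would then block with profit $185$. Hence the core is empty.

Run the procedure with $\theta=1/3$, so that $\eta=2/3$. The base demands are $19$, and the bids are $10$, $8$, $6$ and $4$. Pools 1, 2 and 3 are admitted. At $z=6$ their ceilings total $76$, while their unpriced lots total $75$, so all three settle at this price. Pool 4 is rejected. Table~\ref{tab} shows a resulting outcome. The payoffs sum to $660=v_{m'}(N)$, of which the complementary firms receive $300$.
\end{example}

\begin{table}[ht]
\centering
\begin{tabular}{l|cccc}
\hline
Pool&1&2&3&4\\
\hline
New MQC&31&25&19&60\\
Complementary exporters&26&20&14&0\\
Payoff per essential firm&28.8&24&19.2&0\\
Payoff per complementary exporter&5&5&5&--\\
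\hline
\end{tabular}
\caption{Relaxed MQCs and a core allocation in Example~\ref{ex:num}}\label{tab}
\end{table}

The procedure guarantees stability within the stated limits. It does not look for the smallest reduction in a given instance.

\section{Conclusions}

Competition for complementary firms can empty the core of an export game. When each essential firm belongs to one pool, a constant-factor reduction of the MQCs, up to a correction for firm size, restores the core for any number of licenses. Under common margins, the fraction that can always be kept is exactly $(3-\sqrt5)/2$. The prices that stabilize the consortia also determine the compensation of the complementary firms.

Three questions remain open. We do not know the best fractions in Theorem~\ref{th:general}, which are at most $\theta^*$ by Theorem~\ref{th:tight}. For shared essential firms under common margins, we have placed the worst-case subsidy rate only between the orders $\theta^2$ and $\theta$. Finally, our positive results do not cover situations that combine shared essential firms with pool-dependent margins.

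\begin{thebibliography}{99}\small

\bibitem[Bachrach et~al.(2009)]{bachrach} Bachrach, Y., Elkind, E., Meir, R., Pasechnik, D., Zuckerman, M., Rothe, J., and Rosenschein, J.~S. (2009). The cost of stability in coalitional games. In \emph{Proceedings of SAGT 2009}.

\bibitem[Bansal and Sviridenko(2006)]{bansal} Bansal, N. and Sviridenko, M. (2006). The Santa Claus problem. In \emph{Proceedings of STOC 2006}.

\bibitem[Bir\'o et~al.(2010)]{biro} Bir\'o, P., Fleiner, T., Irving, R.~W., and Manlove, D.~F. (2010). The College Admissions problem with lower and common quotas. \emph{Theoretical Computer Science}, 411.

\bibitem[Budish(2011)]{budish} Budish, E. (2011). The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. \emph{Journal of Political Economy}, 119.

\bibitem[Cs\'aji(2025)]{csaji} Cs\'aji, G. (2025). Near-feasible solutions to complex stable matching problems. arXiv:2502.02503.

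\bibitem[Deng et~al.(1999)]{deng} Deng, X., Ibaraki, T., and Nagamochi, H. (1999). Algorithmic aspects of the core of combinatorial optimization games. \emph{Mathematics of Operations Research}, 24.

\bibitem[Devanur et~al.(2008)]{dpsv} Devanur, N.~R., Papadimitriou, C.~H., Saberi, A., and Vazirani, V.~V. (2008). Market equilibrium via a primal--dual algorithm for a convex program. \emph{Journal of the ACM}, 55.

\bibitem[Fujishige(1980)]{fujishige} Fujishige, S. (1980). Lexicographically optimal base of a polymatroid with respect to a weight vector. \emph{Mathematics of Operations Research}, 5.

\bibitem[Gale(1957)]{gale} Gale, D. (1957). A theorem on flows in networks. \emph{Pacific Journal of Mathematics}, 7.

\bibitem[Gallo et~al.(1989)]{ggt} Gallo, G., Grigoriadis, M.~D., and Tarjan, R.~E. (1989). A fast parametric maximum flow algorithm and applications. \emph{SIAM Journal on Computing}, 18.

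\bibitem[Goemans and Skutella(2004)]{goemans} Goemans, M.~X. and Skutella, M. (2004). Cooperative facility location games. \emph{Journal of Algorithms}, 50.

\bibitem[Guardiola et~al.(2024)]{ghm} Guardiola, L., Hezarkhani, B., and Meca, A. (2024). Cooperative agri-food export under minimum quantity commitments. arXiv:2403.11633.

\bibitem[Kawase and Iwasaki(2017)]{kawase} Kawase, Y. and Iwasaki, A. (2017). Near-feasible stable matchings with budget constraints. arXiv:1705.07643.

\bibitem[Krumke and Thielen(2013)]{krumke} Krumke, S.~O. and Thielen, C. (2013). The generalized assignment problem with minimum quantities. \emph{European Journal of Operational Research}, 228.

\bibitem[Lee et~al.(2026)]{lee} Lee, H., Hildebrand, R., and B\"uy\"uktahtak{\i}n, \.I.~E. (2026). Cooperative integer programming games: Core stability and optimal coalition structures. arXiv:2609.11116.

\bibitem[Lenstra et~al.(1990)]{lst} Lenstra, J.~K., Shmoys, D.~B., and Tardos, \'E. (1990). Approximation algorithms for scheduling unrelated parallel machines. \emph{Mathematical Programming}, 46.

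\bibitem[Lim et~al.(2006)]{lim} Lim, A., Wang, F., and Xu, Z. (2006). A transportation problem with minimum quantity commitment. \emph{Transportation Science}, 40.

\bibitem[Liu et~al.(2018)]{liu18} Liu, L., Qi, X., and Xu, Z. (2018). Simultaneous penalization and subsidization for stabilizing grand cooperation. \emph{Operations Research}, 66.

\bibitem[Liu et~al.(2024)]{liu24} Liu, L., Qi, X., and Xu, Z. (2024). Stabilizing grand cooperation via cost adjustment: An inverse optimization approach. \emph{INFORMS Journal on Computing}, 36.

\bibitem[M\"uller(2013)]{muller} M\"uller, J.~C. (2013). Competitive equilibrium relaxations in general auctions. arXiv:1307.2852.

\bibitem[Nguyen and Vohra(2018)]{nv18} Nguyen, T. and Vohra, R. (2018). Near-feasible stable matchings with couples. \emph{American Economic Review}, 108.

\bibitem[Nguyen and Vohra(2024)]{nv24} Nguyen, T. and Vohra, R. (2024). (Near-)substitute preferences and equilibria with indivisibilities. \emph{Journal of Political Economy}, 132.

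\bibitem[Owen(1975)]{owen} Owen, G. (1975). On the core of linear production games. \emph{Mathematical Programming}, 9.

\bibitem[Skully(2001)]{skully} Skully, D.~W. (2001). \emph{Economics of Tariff-Rate Quota Administration}. Technical Bulletin 1893, U.S. Department of Agriculture.

\bibitem[Starr(1969)]{starr} Starr, R.~M. (1969). Quasi-equilibria in markets with non-convex preferences. \emph{Econometrica}, 37.

\bibitem[Topkis(1978)]{topkis} Topkis, D.~M. (1978). Minimizing a submodular function on a lattice. \emph{Operations Research}, 26.

\end{thebibliography}

\newpage
\section*{Appendix - Proofs}

\begin{proof}[Proof of Lemma~\ref{le:prices}]
By (P3), no lot $\sigma_k$ is sold out. Hence $\pi_{\sigma_k}=0$ by (P1).

\emph{Rounding.} Keep the purchases $w_{\sigma_kk}$ fixed. Consider the bipartite graph that joins firm $i$ to open pool $k$ when $w_{ik}>0$. Alternately adding and subtracting a common amount around a cycle preserves all sales and volumes, and a suitable amount removes an edge. We may therefore assume that the graph is a forest.

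Root each tree that contains a pool at a pool, and process the pools from the roots downward. Let $Y_k=\sum_{i\in N_k}w_{ik}$. Pool $k$ first hires its parent firm, if that firm has been passed to it. It also hires all its children that are leaves with a positive premium. These leaves have $w_{ik}=Q_i$ by (P1), so the capacity hired so far is at most $Y_k+q_k$. The pool then hires further children, one at a time, until its hired capacity is at least $Y_k$ or no child remains. An unhired child with a positive premium is not a leaf, and is passed to one of its own child pools.

Let $H_k$ be the set hired by $k$. Then $Q(H_k)\le Y_k+q_k$. Also $Q(H_k)\ge Y_k-q_k$, since the children of $k$ have at least this total capacity. The sets $H_k$ are disjoint and contain every firm with a positive premium. By (P2), $b_{ik}+\pi_i=\lambda_k$ for $i\in H_k$.

Put $m'_k=Q(H_k)+w_{\sigma_kk}$ for open pools and $m'_k=m_k$ for closed pools. For an open pool we have $|m'_k-y_k|\le q_k$, and $m'_k=0$ if $y_k=0$. By (P3), $m'$ is a $\theta$-relaxation, and each open pool has $\lambda_km'_k=\tau_kA_k$ for some $\tau_k\in[0,\eta]$. From now on, profits are computed with $m'$.

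\emph{Stability.} Define the levy
\[
e_i=\begin{cases}
\tau_ka_i&\text{if $i\in E_k\setminus N^{sh}$ for an open pool $k$},\\
a_i&\text{if $i$ lies in no open pool},\\
0&\text{otherwise},
\end{cases}
\]
and put $x_i=a_i-e_i+\pi_iQ_i\ge0$. For a consortium $R\subseteq N_k$,
\[
\Pi_k(R)-x(R)=e(R)-\Bigl[\sum_{i\in R}(b_{ik}+\pi_i)Q_i+r_k\bigl(m'_k-Q(R)\bigr)^+\Bigr].
\]
The bracket is the cost of a purchase from $L_k$ of volume at least $m'_k$. If $k$ is open, this cost is at least $\lambda_km'_k=\tau_kA_k\ge e(N_k)$. If $k$ is closed, it is at least $A_k$ by (P4). In that case $A_k=e(N_k)$, because an essential firm of $N_k$ that lies in an open pool is shared and pays no levy. Thus $\Pi_k(R)\le x(R)$ in both cases. Since $x\ge0$, the vector $x$ is stable.

\emph{Total payoff.} For each open pool $k$, let $R_k$ consist of $H_k$ and the firms of $E_k$ that no pool hired. Leave the closed pools unused. Every essential firm of an open pool exports exactly once, and its unit loss is zero. The profit $P$ of this plan therefore satisfies
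\[
P\ge\sum_{k\in O}\Bigl(A_k-\sum_{i\in H_k}b_{ik}Q_i-r_kw_{\sigma_kk}\Bigr)
=\sum_{k\in O}(1-\tau_k)A_k+\sum_{i\in N}\pi_iQ_i .
\]
The right side equals $x(N)-\sum_{k\in O}\tau_k\,a(E_k\cap N^{sh})$. Hence
\[
\sub(v_{m'})\le x(N)-P\le\eta\min\{a(N^{sh}),A(O)\},\qquad v_{m'}(N)\ge P\ge(1-\eta)A(O).
\]
This proves \eqref{eq:sub}. If $N^{sh}=\emptyset$, then $x(N)\le P\le v_{m'}(N)\le x(N)$, and $x$ is given by \eqref{eq:rule}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:clock}]
We use only the following properties of the inputs. Floors are nonnegative, and bids are positive and never rise. Each $\ell_k$ is continuous and nondecreasing, with values in $(0,1]$. Finally, $\ell_k\le\ell_l$ on $[0,t_l]$ whenever $k$ is called before $l$.

By the supply--demand theorem \citep{gale}, demands $(d_k)_{k\in B}$ can be supplied from $J$ if and only if $d(F)\le Q(J\cap L(F))$ for every $F\subseteq B$.

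\emph{Invariant and termination.} We claim that on arrival at each stop, the ceilings of $B$ can be supplied from $J$. This is trivial at the first stop. Suppose that $F$ has just been settled, and let $F'$ be a nonempty set of remaining active pools. The set $F\cup F'$ had strictly smaller excess than $F$. With the updated $J$, this means
\[
\sum_{k\in F'}U_k(z)<Q\bigl(J\cap L(F')\bigr).
\]
By continuity, if $z>0$ the next stop is strictly lower, and the descent rule preserves the claim. Since $u_k\le U_k$, the admission rule then ensures that the base demands of $B$ can be supplied from $J$ throughout the admission step.

At a stop that is not a bid, a floor or zero, we have $J^-=J$ and some nonempty set has excess zero. At least one pool leaves $B$ at such a stop. The number of stops is therefore $O(|N|+|K|)$. At $z=0$ we have $J^-=\emptyset$, so all remaining pools and lots leave.

\emph{Parts (i) and (ii).} A lot leaves $J$ no later than at its floor, so $z_i\ge\kappa_i$. When pool $k$ leaves $B$, all its remaining lots receive the price $\zeta_k$, and its other lots already have higher prices.

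Consider the settlement of $F$ at price $z$, and put $T^-=J^-\cap L(F)$. Since base demands can be supplied, there are purchases by $F$ from $J\cap L(F)$ with $u_k\le y_k\le U_k(z)$. Choose them to maximize the amount bought from $T^-$. It suffices to show that $T^-$ is sold out, because every other lot priced at this stop has floor $z$.

Suppose that $i\in T^-$ is not sold out. Starting from $i$, move from a lot to any pool of $F$ to which it is available, and from a pool to any lot that it buys. Let $T'$ and $F'$ be the lots and pools reached. If we reach a lot outside $T^-$ or a pool below its ceiling, a small shift along the path increases the amount bought from $T^-$. Hence $T'\subseteq T^-$, and all pools of $F'$ are at their ceilings. These pools buy only from $T'$, so $\sum_{k\in F'}U_k(z)<Q(T')$. No lot of $T'$ is available to $F\setminus F'$. Thus $F\setminus F'$ has larger excess than $F$, a contradiction.

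\emph{Part (iii).} Take $B$ and $J$ at the moment when $l$ is rejected. There is a set $F\subseteq B$ such that
\[
u(F)+u_l>Q(T),\qquad\text{where }T=J\cap L(F\cup\{l\}).
\]
For $z\le t_l$, let $F_z$ be the pools of $F$ with exit price $z$, and let $T_z$ be the lots of $T$ with price $z$. These sets partition $F$ and $T$. Every lot of $L(F_z)$ that is still unpriced at stop $z$ belongs to $T_z$.

For $z=t_l$, feasibility of the base demands gives $u(F_z)\le Q(T_z)$. For $z<t_l$, the pools of $F_z$ are active on arrival at $z$, so the invariant gives
\[
u(F_z)=\sum_{k\in F_z}\ell_k(z)U_k(z)\le\ell_l(z)\,Q(T_z).
\]
Summing over $z$, we obtain $u_l>\sum_{z<t_l}(1-\ell_l(z))Q(T_z)$. Every lot of $L_l$ with price below $t_l$ belongs to $T$, so (iii) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $O$ list the admitted pools in order of admission, and put $\pi_i=z_i-\kappa_i$. The unit cost of lot $i$ is then $z_i$. Conditions (P1) and (P2) follow from Lemma~\ref{le:clock}.

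An admitted pool has $t_k=\eta A_k/(\theta m_k)$ and $y_k\ge u_k\ge\theta m_k-q_k$. If $y_k>0$, then $u_k>0$ and $\lambda_k=\zeta_k$, so
\[
y_k+q_k\le\frac{u_k+q_k}{\ell_k(\zeta_k)}=\frac{\theta m_k}{\ell_k(\zeta_k)}.
\]
Since $\ell_k(\zeta_k)\ge\theta$, this is at most $m_k$. Since $\ell_k(\zeta_k)\ge\zeta_k/t_k$, we also have $\lambda_k(y_k+q_k)\le t_k\theta m_k=\eta A_k$. This proves (P3).

A pool that is never called has zero budget and satisfies (P4). Let $l$ be a rejected pool. Its bid satisfies $t_l\ge\eta A_l/(\theta m_l)$, because later admissions can only reduce its budget. For $s\in[0,1]$ we have
\[
1-\max\{\theta,s\}\ge(1-\theta)(1-s).
\]
For any $f$ as in (P4), Lemma~\ref{le:clock}(iii) therefore gives
\[
\theta m_l\ge u_l>(1-\theta)\sum_{i\in L_l}Q_i\Bigl(1-\frac{z_i}{t_l}\Bigr)^+\ge(1-\theta)\Bigl(m_l-\frac1{t_l}\sum_{i\in L_l}z_if_i\Bigr).
\]
Rearranging,
\[
\sum_{i\in L_l}z_if_i>t_lm_l\,\frac{1-2\theta}{1-\theta}\ge\eta A_l\,\frac{1-2\theta}{\theta(1-\theta)}=A_l .
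\]
Thus (P4) holds, and Lemma~\ref{le:prices} applies.

It remains to bound the running time for $\theta=\theta^*$, with arithmetic in $\mathbb Q(\sqrt5)$. There are $O(|N|+|K|)$ stops. Admission is a maximum flow problem. Settlement is a minimum cut problem, followed by a feasible flow problem for the purchases. Between consecutive breakpoints $\theta t_k$, the ceilings are nondecreasing affine functions of $1/z$. The next stop is therefore found by parametric maximum flow, which takes polynomial time for such source capacities \citep{ggt}. Each stop is a bid, a floor, zero, or the root of a linear equation in $1/z$ formed from the data, so all numbers have polynomial length. The rounding in Lemma~\ref{le:prices} is also polynomial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tight}]
Since $(1-\theta)^2<\theta$, there is a rational $s\in(0,\theta)$ with $(1-\theta)(1-s)<\theta$. Choose an integer $M$ such that $sM$ is an integer and
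\begin{equation}\label{eq:M}
\bigl(\theta-(1-\theta)(1-s)\bigr)M\ge8,\qquad(\theta-s)M\ge4,\qquad\theta(1-s)M\ge4 .
\end{equation}

All capacities are $1$, the price is $2$, and all penalties are $2$. The complementary firms, called helpers below, have margin $0$. They form disjoint sets $C,P_1,\dots,P_n$, where $|C|=sM$, $|P_j|=(1-s)M$ and $n=sM+1$. For each $j$ there are two pools, each with one essential firm of its own, called its leader.
\begin{itemize}
\item The \emph{strong} pool $j$ has a leader of margin $2$, the helpers $P_j$, and MQC $(1-s)M$.
\item The \emph{weak} pool $j$ has a leader of margin $1$, the helpers $P_j\cup C$, and MQC $M$.
\end{itemize}

Suppose that $m'$ is a $\theta$-relaxation and that $x$ is in the core of $v_{m'}$. Take an optimal plan with as few exporters as possible. Each of its consortia has positive profit, so it contains its leader and has a shortfall below $1$. Since $m'_k\ge\theta m_k-2$, a consortium of the plan in pool $k$ has more than $\theta m_k-4$ helpers. It has at most $m_k$ members, since otherwise a helper could be dropped.

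We have $x\ge0$. Moreover, $x$ gives each consortium of the plan exactly its profit, and gives zero to firms that do not export. Exchanging two helpers does not change a consortium's profit. Hence
\begin{equation}\label{eq:swap}
x_{i'}\ge x_i\quad\text{for all helpers }i\in R_k\text{ and }i'\in N_k\setminus R_k .
\end{equation}

Every strong pool is used. Otherwise we could dissolve the weak consortium of the same index, if there is one, and form the strong one. This would lose at most $1$ and gain $2$.

Every weak consortium contains a firm of $C$. Otherwise the two consortia of its index $j$ would take more than $\theta(1-s)M+\theta M-8$ helpers from $P_j$, and this number is at least $|P_j|$ by \eqref{eq:M}.

Since $n>|C|$, some weak pool $j$ is unused, and its leader receives zero. The strong consortium $j$ has at most $|P_j|-1$ helpers, so some firm of $P_j$ does not export. By \eqref{eq:swap}, $x(P_j)=0$. The whole weak pool $j$ can earn $1$, and therefore
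\[
x(C)\ge1 .
\]

Let $\xi>0$ be the largest payoff in $C$. A firm of $C$ receiving $\xi$ belongs to a weak consortium $R$, say of index $h$. By \eqref{eq:M}, the strong consortium $h$ contains a helper. Applying \eqref{eq:swap} to $R$ shows that this helper receives at least $\xi$. Applying \eqref{eq:swap} to the strong consortium then shows that every firm of $R\cap P_h$ receives at least $\xi$. Consequently,
\[
x(R)\ge x(C)-\xi\,|C\setminus R|+\xi\,|R\cap P_h|=x(C)+\xi\bigl(|R|-1-|C|\bigr).
\]
Now $|R|-1>\theta M-4\ge|C|$, so $x(R)>1$. But $x(R)$ equals the profit of $R$, which is at most $1$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:general}]
Since $N^{sh}=\emptyset$, the budgets $A_k$ are fixed. By Lemma~\ref{le:prices}, it suffices to construct a $(\theta,1)$-price system with the stated $\theta$.

\medskip\noindent(A) The number $\kappa_i=b_{ik}+p_k$ does not depend on $k$. Indeed, it equals $c_i/Q_i$ for a complementary firm, and every other lot is available to one pool only. Run the descending procedure with these floors and with
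\[
u_k=(m_k/4-q_k)^+,\qquad t_k=p_k+2A_k/m_k,\qquad\ell_k\equiv1/2 .
\]
Pools with $A_k=0$ make no bid. These inputs have the properties listed at the start of the proof of Lemma~\ref{le:clock}, so that lemma applies.

Put $\pi_i=z_i-\kappa_i$. The unit cost of lot $i$ to pool $k$ is $z_i-p_k\ge0$, and (P1) and (P2) hold. An admitted pool has $y_k\ge m_k/4-q_k$. If $y_k>0$, then $y_k+q_k\le m_k/2$ and $\lambda_k\le2A_k/m_k$. This gives (P3).

For a rejected pool $l$, Lemma~\ref{le:clock}(iii) shows that its lots priced below $t_l$ have total size less than $2u_l\le m_l/2$. A purchase of volume $m_l$ therefore includes at least $m_l/2$ units of unit cost at least $2A_l/m_l$. This gives (P4), which is trivial for the pools that make no bid.

\medskip\noindent(B) Put $d_k=\frac56(m_k/20-q_k)^+$. Open the pools with $d_k=0$ and give them no purchases, so that they satisfy (P3). Close the other pools with $A_k=0$, which satisfy (P4). Assign every remaining pool to the \emph{class} $s\in\{2^j:j\in\mathbb Z\}$ for which $s/2<A_k/m_k\le s$.

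We treat the nonempty classes in decreasing order, starting from zero premiums and purchases. Before class $s$ is treated, (P2) holds, $W_i\le Q_i$ for all lots, and
\begin{equation}\label{eq:inv}
\pi_i>0\ \Rightarrow\ W_i\ge\tfrac56Q_i,\qquad\qquad W_i>\tfrac56Q_i\ \Rightarrow\ \pi_i\ge\tfrac32s .
\end{equation}
Denote the current premiums, purchases, sales and open pools by $\pi^0$, $w^0$, $W^0$ and $O^0$. Put $\rho_i=\max\{\pi^0_i,\frac32s\}$.

\emph{Step 1: a linear program.} For a set $X$ of pools of class $s$, let $V(X)$ be the maximum of
\[
5s\sum_{k\in X}y_k-\sum_{k\in O^0\cup X}\ \sum_{i\in L_k}b_{ik}w_{ik}-\sum_i\rho_ih_i .
\]
The variables are purchases $w\ge0$ and extra supplies $0\le h_i\le Q_i/6$. The constraints are that $W_i\le\frac56Q_i+h_i$, that the pools of $O^0$ keep their current volumes $y_k$, and that $y_k\le d_k$ for $k\in X$. The purchases $w^0$ show that the program is feasible.

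Let $\pi\ge0$ be the multipliers of the supply constraints. The dual problem is to minimize
\[
g(\pi)+\sum_{k\in X}d_k\bigl(5s-\lambda_k(\pi)\bigr)^+,
\]
where
\[
g(\pi)=\sum_iQ_i\Bigl[\tfrac56\pi_i+\tfrac16(\pi_i-\rho_i)^+\Bigr]-\sum_{k\in O^0}y_k\lambda_k(\pi).
\]
By complementary slackness, any optimal primal and dual solutions satisfy (P2) and \eqref{eq:inv}. They also satisfy $\lambda_k\le5s$ for every $k\in X$ with $y_k>0$.

\emph{Step 2: premiums rise by at most $5s$.} Let $\pi^1=\pi^0+5s\mathbf 1$. We show that some dual optimum satisfies $\pi^0\le\pi\le\pi^1$.

The purchases $w^0$ satisfy (P2) at both $\pi^0$ and $\pi^1$. For $\hat\pi\in\{\pi^0,\pi^1\}$ and any $\pi\ge0$, it follows that
\[
\sum_{k\in O^0}y_k\bigl(\lambda_k(\pi)-\lambda_k(\hat\pi)\bigr)\le\sum_iW_i^0(\pi_i-\hat\pi_i).
\]
Hence $g(\pi)-g(\hat\pi)\ge\sum_i\bigl(\gamma_i(\pi_i)-\gamma_i(\hat\pi_i)\bigr)$, where
\[
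\gamma_i(t)=\bigl(\tfrac56Q_i-W^0_i\bigr)t+\tfrac16Q_i(t-\rho_i)^+ .
\]
The convex function $\gamma_i$ attains its minimum over $t\ge0$ at $\pi_i^0$. To see this, use \eqref{eq:inv}. If $W_i^0<\frac56Q_i$, then $\pi_i^0=0$. If $W_i^0>\frac56Q_i$, then $\pi_i^0=\rho_i$. In the remaining case, $\gamma_i$ vanishes on $[0,\rho_i]$. Therefore
\begin{equation}\label{eq:g}
g(\pi)\ge g(\pi^0)\ \text{ for all }\pi\ge0,\qquad g(\pi)\ge g(\pi^1)\ \text{ for all }\pi\ge\pi^1 .
\end{equation}

Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. We have
\[
\lambda_k(\pi\wedge\pi')=\min\{\lambda_k(\pi),\lambda_k(\pi')\},\qquad
\lambda_k(\pi\vee\pi')\ge\max\{\lambda_k(\pi),\lambda_k(\pi')\}.
\]
Thus $g(\pi\vee\pi')+g(\pi\wedge\pi')\le g(\pi)+g(\pi')$. Together with \eqref{eq:g}, this gives $g(\pi\vee\pi^0)\le g(\pi)$ and $g(\pi\wedge\pi^1)\le g(\pi)$. The terms $(5s-\lambda_k)^+$ do not increase under the first operation. They do not change under the second, since $\lambda_k(\pi^1)\ge5s$. So if $\pi$ is a dual optimum, then $(\pi\vee\pi^0)\wedge\pi^1$ is one as well.

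\emph{Step 3: choosing the open pools.} Choose $X$ to maximize $V(X)-\frac52s\,d(X)$. Open the pools of $X$ and close the rest of the class. Adopt optimal purchases for $V(X)$ and optimal premiums with $\pi^0\le\pi\le\pi^1$. Then \eqref{eq:inv} holds for $s$, and hence for the next class.

Deleting the purchases of a pool $k\in X$ shows that $V(X\setminus\{k\})\ge V(X)-5sy_k$. By the choice of $X$, we get $y_k\ge d_k/2>0$, and so $\lambda_k\le5s$.

Next let $l\notin X$ belong to class $s$, and suppose that (P4) fails for $l$. Then some purchase $f$ of volume $m_l$ costs less than $A_l\le sm_l$. Delete from $f$ the lots of unit cost at least $\frac32s$. What remains has volume greater than $m_l/3$ and average unit cost less than $s$. Each remaining lot has $\pi_i^0\le\pi_i<\frac32s$. It therefore has $\rho_i=\frac32s$ and, by \eqref{eq:inv}, $W_i\le\frac56Q_i$. In particular, $h_i=0$ at the optimum.

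Scale the remaining purchase down to volume $d_l\le m_l/24$. It now uses at most $Q_i/8$ of each lot, so it can be served from the extra supplies $h_i$. Adding it for pool $l$ raises the objective by more than
\[
d_l\bigl(5s-s-\tfrac32s\bigr)=\tfrac52s\,d_l .
\]
This contradicts the choice of $X$. Hence (P4) holds for $l$.

\emph{Step 4: completion.} Premiums never fall, so (P4) persists. The classes after $s$ raise each premium by at most $5(s/2+s/4+\cdots)=5s$. At the end, an open pool of class $s$ therefore has
\[
\lambda_k\le10s<20A_k/m_k .
\]
Finally, multiply all purchases from each lot with $\pi_i>0$ by $Q_i/W_i$. By \eqref{eq:inv}, this factor lies in $[1,6/5]$. Now (P1) holds, and (P2) is preserved. The open pools with $d_k>0$ have
\[
\frac{m_k}{48}-q_k\le\frac{d_k}2\le y_k\le\frac65d_k=\frac{m_k}{20}-q_k .
\]
Thus (P3) holds with $\theta=1/48$ and $\eta=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:shared}]
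Let $n=\lceil5/\theta\rceil$ and $\varepsilon=\theta/(10n)$. Take $n$ pools with $m_k=r_k=1$. For each pair of pools, take one firm that belongs to exactly those two. Its capacity is $\varepsilon$ and its margin is $1-\varepsilon$, which corresponds to $p=1/\varepsilon$ and $c_i=\varepsilon$.

Every $\theta$-relaxation has $Q(N_k)\le\frac45\theta\le m'_k\le1$. Hence $m'(K)\ge4$, and a consortium $R$ in pool $k$ earns $|R|-m'_k$. If a plan leaves $j$ pools unused, at least $\binom j2$ firms do not export. Since $j-\binom j2\le1$,
\[
v_{m'}(N)\le\binom n2-m'(K)+1 .
\]
On the other hand, a stable vector satisfies $2x(N)=\sum_kx(N_k)\ge n(n-1)-m'(K)$. Therefore $\sub(v_{m'})\ge m'(K)/2-1\ge1$. The claim follows from $a(N^{sh})\le\binom n2\le15/\theta^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:size}]
Fix an integer $n\ge2/\theta$. The price and all penalties are $2/\theta$. Every pool has its own leader, with margin $1$ and capacity $\theta/2$. The other firms have margin $0$. They are $n-1$ large firms of capacity $n$, and unit firms $(j,h)$ of capacity $1$ for $1\le j\le n$ and $0\le h\le n$. For $1\le j,h\le n$ the pools are as follows.
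\begin{itemize}
\item The large pool $j$ contains its leader, all large firms, and $(j,1),\dots,(j,n)$. Its MQC is $n+\theta/2$.
\item The small pool $(j,h)$ contains its leader, $(j,h)$ and $(j,0)$. Its MQC is $1+\theta/2$.
\end{itemize}

Let $\theta m\le m'\le m$. No consortium earns more than $1$. In any plan, some large pool $j$ receives no large firm. If it uses at most one unit firm, it earns at most zero. If it uses two or more, then two small pools have only the firm $(j,0)$ to add to their leaders, and one of them earns at most zero. Hence $v_{m'}(N)\le n^2+n-1$.

Now give weight $1/n$ to each coalition consisting of a large pool's leader and one large firm. Give weight $1/n$ also to each large pool's leader together with its $n$ unit firms. For the small pool $(j,h)$, give weight $1-1/n$ to its leader together with $(j,h)$, and weight $1/n$ to its leader together with $(j,0)$. Each of these coalitions is worth at least $1$. Every firm is covered with total weight $1$, and the weights sum to $n^2+n$. Every stable vector therefore has $x(N)\ge n^2+n>v_{m'}(N)$.
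\end{proof}

\end{document}
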